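# Lower Bounds on DeepONet Size for Stabilization of Linear Markov-Jumping Hyperbolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operators can generate boundary feedback gains for $2\times2$ linear hyperbolic PDEs with Markov-jumping parameters, provided the network is large enough. We bound from below the size of any DeepONet whose static gains stabilize every nominal plant in a six-parameter box. The gains may be arbitrarily large and need not approximate the backstepping kernels. The bounds are stated in terms of $\Lambda\ge4$, an explicit multiple of the bound on the in-domain couplings.

A DeepONet with a continuous branch net needs at least $c\Lambda/\log\Lambda$ trunk functions. If a decay rate $\varsigma$ is required with overshoot $e^{O(\Lambda+\varsigma)}$, which is the best possible exponential order, the minimal trunk size has exact order $(\Lambda+\varsigma)/\log(2+\varsigma/\Lambda)$. The controller attaining this order remains mean-square stabilizing under Markov jumps of exponentially small amplitude. Whatever the trunk, a ReLU branch net with one hidden layer needs $e^{\Lambda/2}$ neurons, up to a power of $\Lambda$. This exponent is exact on the segment of plants used in the proof.

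## 1. Introduction

Hyperbolic PDEs actuated at one boundary model flows in canals, pipelines and freeways [2]. Backstepping stabilizes them by a state feedback whose gains solve a system of kernel equations [3, 4]. To avoid solving these equations for each new plant, Bhan, Shi and Krstic [6] proposed to learn the map from plant parameters to gains with a DeepONet [5]. Wang, Diagne and Krstic [7] treated $2\times2$ systems in this way. We ask how small such a neural operator (NO) can be.

Our setting is that of Zhang, Auriol and Yu [1]. Building on [8], they consider a $2\times2$ system with six Markov-jumping parameters and train a DeepONet on a box of nominal values. Their robustness theorem asks for a small approximation error and a small mean deviation from the nominal parameters. The network size is chosen empirically. Later work treats PDE-ODE systems [9], input delays [10] and event-triggered gain scheduling [11], where inaccurate networks are observed to cause instability. These papers give sufficient conditions for stability. They do not exclude that a much smaller network, trained differently, would also stabilize.

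Lower bounds are known for approximating a prescribed operator in norm, both for the trunk size [12] and for the number of parameters [13, 14]. They do not answer our question, because a stabilizing gain can be arbitrarily far from the backstepping gain (Remark 3). Moreover, the input space in [1] has dimension six, so no obstruction comes from infinite-dimensional inputs.

The closest results in control theory concern one fixed controller. Analytic interpolation limits its robustness margins [15], and an unstable pole combined with a delay forces an exponentially large sensitivity peak [16]. Simultaneous stabilization is related to functions that omit values [17, 18]. Preiss and Sukhatme [19] count the controllers needed to cover a family of finite-dimensional LQR problems. Here the controller varies with the plant, and only the dimension of the space containing it is restricted.

We make two contributions. First, we determine the minimal trunk size up to a constant factor when the overshoot has the optimal exponential order, and up to a logarithm when the overshoot is unrestricted. Second, on an explicit segment of plants, we find the exact exponential length of the interval that a $q$-dimensional affine space of gains can stabilize. This gives an exponential lower bound for ReLU branch nets of fixed depth. It also gives an exponentially small upper bound on the robustness margin of [1], however the NO is trained. We know of no earlier lower bound on NO size that follows from closed-loop stability alone.

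The proofs use ideas from value distribution theory. Lemma 2 is an elementary quantitative statement in the spirit of Cartan's theorem on zero-free functions [20]; see [21, 22] for effective and recent forms of that theory. Its proof uses Zalcman's rescaling [23]. Lemma 4 uses Cartan's device of dividing a Wronskian by a product of zero-free functions. Wronskians are combined with Blaschke products in [24].

**Notation.** We write $\|\cdot\|$ for the $L^2(0,1)$ norm and the associated operator norm, $\mathbb H=\{\operatorname{Re}z>0\}$, and $\mathcal T=\{0\le\xi\le x\le1\}$. The positive constants $c,C,C_1,C_2,\dots$ depend only on the bounds on the speeds and on the boundary couplings. They do not depend on $\bar\sigma$, on the decay rate, or on the network.

## 2. Problem statement

### 2.1 System with Markov-jumping parameters

The state $w=(u,v)$ satisfies, for $x\in[0,1]$,
$$
\begin{aligned}
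&\partial_tu+\lambda(t)\partial_xu=\sigma^+(t)v, &\qquad& u(0,t)=\varphi(t)v(0,t),\\
&\partial_tv-\mu(t)\partial_xv=\sigma^-(t)u, && v(1,t)=\varrho(t)u(1,t)+U(t).
\end{aligned}\tag{1}
$$
The vector $\delta(t)=(\lambda,\mu,\sigma^+,\sigma^-,\varphi,\varrho)(t)$ is a finite-state Markov process with bounded transition rates. As in [1], the nominal vector $\delta_0$ belongs to the box
$$
\mathcal U=[\underline\lambda,\bar\lambda]\times[\underline\mu,\bar\mu]\times[-\bar\sigma,\bar\sigma]^2\times[-\bar\varphi,\bar\varphi]\times[-\bar\varrho,\bar\varrho],
$$
where all the bounds are positive. The *nominal plant* is (1) with $\delta(t)\equiv\delta_0$. We set
$$
\Lambda=\frac{\bar\sigma\,\bar\varphi\,\bar\lambda}{\underline\mu\,(\bar\lambda+\underline\mu)}
$$
and assume throughout that $\Lambda\ge4$. The lower bounds use only the *test segment*
$$
\delta^a=(\bar\lambda,\ \underline\mu,\ 0,\ a\bar\sigma/\Lambda,\ \bar\varphi,\ 0)\in\mathcal U,\qquad 0\le a\le\Lambda. \tag{2}
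$$
In the plant $\delta^a$, a disturbance near $x=0$ can grow by the factor $e^a$ before the control reaches it.

### 2.2 NO-generated control laws

A *gain map* assigns to each $\delta_0$ a triple $(k^0,k^u,k^v)\in\mathcal G:=\mathbb R\times L^2(0,1)^2$. The control law is
$$
U(t)=k^0u(1,t)+\int_0^1\big(k^u(\xi)u(\xi,t)+k^v(\xi)v(\xi,t)\big)\,d\xi. \tag{3}
$$
The law in [1] has $k^0=-\varrho_0$.

For constant parameters, (1) and (3) define a $C_0$-semigroup on $L^2(0,1)^2$, because the integral is a bounded feedback acting on a well-posed boundary control system [2, 27]. The domain of its generator consists of the $H^1$ functions satisfying the two boundary conditions. For jumping parameters, solutions are obtained by concatenation.

A *DeepONet with trunk size $p\ge1$* is a gain map of the form
$$
k^u(\xi)=\sum_{i=1}^pb_i^u(\delta_0)\psi_i(\xi),\qquad k^v(\xi)=\sum_{i=1}^pb_i^v(\delta_0)\psi_i(\xi).
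$$
The trunk functions $\psi_i\in L^2(0,1)$ are arbitrary, and the branch $\delta_0\mapsto(k^0,b^u,b^v)\in\mathbb R^{2p+1}$ is an arbitrary continuous map. When the network outputs kernels on $\mathcal T$, the $\psi_i$ are its trunk functions evaluated at $x=1$.

Let $\varsigma\ge0$ and $1\le\kappa\le\infty$. A gain map is *$(\kappa,\varsigma)$-stabilizing on $S\subset\mathcal U$* if, for every $\delta_0\in S$, the nominal closed loop satisfies
$$
\|w(t)\|^2\le\kappa e^{-\varsigma t}\|w(0)\|^2,\qquad t\ge0. \tag{4}
$$
We call $\kappa$ the overshoot. The value $\kappa=\infty$ means that (4) holds with some finite constant, which may depend on $\delta_0$ in any way. *Stabilizing* means $(\infty,0)$-stabilizing, the weakest of these requirements.

### 2.3 Main results

Put $\Lambda_\varsigma=\Lambda+\varsigma$ and
$$
p_*(\Lambda,\varsigma)=\frac{\Lambda+\varsigma}{\log(2+\varsigma/\Lambda)}.
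$$

**Theorem 1 (trunk size).**

(i) *If a DeepONet with trunk size $p$ is $(\kappa,\varsigma)$-stabilizing on $\mathcal U$, then $\kappa\ge e^{c\Lambda_\varsigma}$ and*
$$
\Lambda_\varsigma\le Cp\,\log\Big(2+\frac\varsigma\Lambda+\min\Big\{p,\frac{\log\kappa}p\Big\}\Big). \tag{5}
$$

(ii) *For every $\varsigma>0$ there is a DeepONet with $k^0=-\varrho_0$, polynomial trunk functions and trunk size $p\le Cp_*(\Lambda,\varsigma)$ that has the following property. Let $\delta_0\in\mathcal U$, and let all modes of $\delta(t)$ lie in $\mathcal U$ within distance $e^{-C\Lambda_\varsigma}$ of $\delta_0$. Then*
$$
\mathbb E\|w(t)\|^2\le e^{C\Lambda_\varsigma}e^{-\varsigma t}\|w(0)\|^2.
$$
*This remains true if $k^u$ and $k^v$ are perturbed by at most $e^{-C\Lambda_\varsigma}$ in $L^2$.*

**Corollary 1.**

(a) *Every DeepONet that is stabilizing on $\mathcal U$ has $p\ge c\Lambda/\log\Lambda$.*

(b) *Fix a sufficiently large $K$. The least trunk size of a DeepONet that is $(e^{K\Lambda_\varsigma},\varsigma)$-stabilizing on $\mathcal U$ is comparable to $p_*(\Lambda,\varsigma)$, with constants that also depend on $K$. For $0<\varsigma\le\Lambda$, it is therefore of order $\Lambda$.*

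(c) *If $\varsigma\ge\Lambda^2$, the least trunk size is comparable to $p_*(\Lambda,\varsigma)$ even when $\kappa=\infty$.*

For gain spaces of fixed dimension, the exponential rate can be found exactly.

**Theorem 2 (range of a $q$-dimensional gain space).** *Let $q\ge0$ be an integer, let $J$ be a compact interval, and let $S_J=\{\delta^a:a\in J\}$.*

(i) *Suppose that $J\subset[\Lambda-1,\Lambda]$ and that a continuous gain map with values in a $q$-dimensional affine subspace of $\mathcal G$ is stabilizing on $S_J$. Then*
$$
|J|\le\Lambda^{B(q)}e^{-\Lambda/(q+1)},
$$
*where $B(q)$ depends only on $q$.*

(ii) *If $J\subset[0,\Lambda]$ and $|J|\le c\Lambda^{-2}e^{-\Lambda/(q+1)}$, then some gain map of this kind exponentially stabilizes every plant in $S_J$.*

**Theorem 3 (branch size and robustness margin).**

(i) *Suppose that a DeepONet is stabilizing on the test segment, and that its branch is a feedforward ReLU network with hidden layers of widths $n_1,\dots,n_d$ and an affine output layer. Then, whatever its trunk,*
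$$
\prod_{i=1}^d(n_i+1)\ge\Lambda^{-B(1)}e^{\Lambda/2}.
$$

(ii) *Some DeepONet whose ReLU branch has one hidden layer with at most $C\Lambda^2e^{\Lambda/2}$ neurons exponentially stabilizes every plant of the test segment.*

(iii) *Suppose that a fixed law (3) stabilizes (1) in mean square for every Markov process in $\mathcal U$ satisfying $\sup_t\mathbb E|\delta(t)-\delta^\Lambda|_{\ell^1}\le\phi^\star$. If $\Lambda$ exceeds an absolute constant, then $\phi^\star\le C\Lambda^{B(0)}e^{-\Lambda}$.*

**Remark 1.** A constant process is a Markov process. The lower bounds therefore apply to every NO of the stated form that has the robustness property sought in [1]. In the other direction, Theorem 1(ii) restricts every mode, which is a stronger hypothesis than the mean condition in [1]. It imposes no condition on the transition rates. We do not use the stability theorem of [1].

**Remark 2.** The results concern static laws (3) and spatially constant coefficients. They do not cover adaptive controllers, nor the traffic example in [1], whose coupling depends on $x$. Theorem 3(ii) concerns the test segment and not the whole box. When $\kappa=\infty$ and $\varsigma$ is fixed, a factor $\log\Lambda$ separates the two parts of Theorem 1, and we have not closed this gap.

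## 3. Characteristic functions of the closed-loop system

In Sections 3, 4 and 5.3 we replace $t$ by $\underline\mu t$ and put $\gamma=\underline\mu/\bar\lambda$ and $\zeta=\varsigma/(2\underline\mu)$. The plant $\delta^a$ becomes
$$
u_t+\gamma^{-1}u_x=0,\qquad v_t-v_x=a(1+\gamma)\bar\varphi^{-1}u,\qquad u(0,t)=\bar\varphi v(0,t), \tag{6}
$$
and (4) becomes $\|w(t)\|\le\sqrt\kappa\,e^{-\zeta t}\|w(0)\|$. Let $(k_a^0,k_a^u,k_a^v)$ be the gain assigned to $\delta^a$. The remaining boundary condition is $\ell_a(w)=0$, where
$$
\ell_a(w)=v(1)-k_a^0u(1)-\int_0^1(k_a^uu+k_a^vv)\,d\xi.
$$

For every $s\in\mathbb C$, system (6) has the solution $e^{st}\Phi_a(s)$, with
$$
\Phi_a(s)(x)=\Big(\bar\varphi e^{-\gamma sx},\ \ e^{sx}-a\,\frac{e^{sx}-e^{-\gamma sx}}s\Big).
$$
One checks that $\Phi_a(s)=T_a\Phi_0(s)$, where $T_a(u,\beta)=(u,v)$ and its inverse are given by
$$
v=\beta-a\int_0^x\Big(\beta+\frac\gamma{\bar\varphi}u\Big)d\xi,\qquad
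\beta=v+a\int_0^xe^{a(x-\xi)}\Big(v+\frac\gamma{\bar\varphi}u\Big)d\xi. \tag{7}
$$
In particular,
$$
\|T_a\|\le C\Lambda,\qquad\|T_a^{-1}\|\le C\Lambda e^\Lambda. \tag{8}
$$
We define the entire functions $\chi_a(s)=\ell_a(\Phi_a(s))$ and $D_a(s)=e^{-s}\chi_a(s)$. The following definition collects the properties of their ratios that we need.

**Definition.** Let $I\subset(0,\infty)$ be an interval. Functions $(E_b)_{b\in I}$ form an *$(r,M)$-family* if the following hold.

- **(P1)** Each $E_b$ is holomorphic and zero-free on $\mathbb H$, and $E_b(z)\to1$ as $\operatorname{Re}z\to+\infty$.
- **(P2)** $E_b(z)/(z-b)=Y_b(z)+O(e^{-\operatorname{Re}z})$ as $\operatorname{Re}z\to+\infty$, where the functions $Y_b$ span a space of dimension at most $r$.
- **(P3)** $|E_b'(z)/E_b(z)|\le M/\operatorname{Re}z$ on $\mathbb H$.

The asymptotic statements are uniform in $\operatorname{Im}z$. Their constants may depend on $b$ and on the gains. These constants will only be used to justify the maximum principle, which is why no bound on the gains is needed.

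For the rest of this section, fix a compact interval $J\subset(0,\Lambda]$ and a point $a_0\in J$. Consider a continuous gain map that is $(\kappa,\varsigma)$-stabilizing on $S_J$ and takes values in an affine space of dimension at most $q$. Put $r=q+1$ and
$$
E_{a+\zeta}(z)=\frac{\chi_a(z-\zeta)}{\chi_{a_0}(z-\zeta)},\qquad a\in J. \tag{9}
$$

**Lemma 1.** *The functions (9) satisfy (P1) and (P2).*

*Proof.* If $\chi_a(s)=0$, then $e^{st}\Phi_a(s)$ is a complex solution of the closed loop. Hence $\chi_a$ has no zero with $\operatorname{Re}s>-\zeta$. Separating the two exponentials in $\Phi_a$ gives
$$
D_a(s)=\frac{s-a}sH_a(s)+e^{-s}R_a(s),
$$
where
$$
H_a(s)=1-\int_0^1k_a^v(\xi)e^{-s(1-\xi)}d\xi,\qquad R_a(s)=\ell_a\big((\bar\varphi,\,a/s)\,e^{-\gamma sx}\big).
$$
For $\operatorname{Re}s\ge1$, the function $R_a$ is bounded and $|H_a(s)-1|\le\|k_a^v\|(2\operatorname{Re}s)^{-1/2}$. Thus $D_a\to1$ as $\operatorname{Re}s\to+\infty$, which proves (P1).

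With $s=z-\zeta$ and $b=a+\zeta$, we also obtain
$$
\frac{E_b(z)}{z-b}=\frac{H_a(s)}{sD_{a_0}(s)}+O(e^{-\operatorname{Re}z}).
$$
The function $H_a$ is affine in the gain, so the functions $H_a$ span a space of dimension at most $r$. This proves (P2). ∎

**Remark 3.** The backstepping law imposes $\beta(1)=0$ and gives $D_a\equiv1$. The law $\beta(1)=-N\int_0^1x\beta\,dx$ gives $D_a(s)=1+N\int_0^1(1-y)e^{-sy}dy$. For every $N>0$, its real part is at least $1$ on the closed right half-plane. Stability therefore bounds neither the gain nor $D_a$.

Nevertheless, (P3) holds with a constant that depends only on the dimension.

**Lemma 2.** *Let $n\ge2$, and let $t\mapsto f_t$ be a continuous path, defined on a compact interval, in a space of entire functions of dimension at most $n$. Suppose that no $f_t$ vanishes on the disc $|z-z_*|\le R$. Then, for all $t,t'$,*
$$
\Big|\frac{f_t'}{f_t}(z_*)-\frac{f_{t'}'}{f_{t'}}(z_*)\Big|\le\frac{96n^5}R.
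$$
*Consequently, the functions (9) satisfy (P3) with $M=96(2r)^5$.*

*Proof.* We may take the disc to be the unit disc. The function
$$
m(z)=\max_{t,t'}\big|f_t'/f_t-f_{t'}'/f_{t'}\big|(z)
$$
is continuous. Let $(1-|z|)m(z)$ attain its maximum $2N$ at $z_0$. Since $m(0)\le2N$, it suffices to prove $N\le48n^5$, and we may assume $N>0$.

Choose $t_0,t_1$ such that $h=(f_{t_1}'/f_{t_1}-f_{t_0}'/f_{t_0})(z_0)$ has modulus $m(z_0)$. For $|y|\le N$, put
$$
F_t(y)=\frac{f_t}{f_{t_0}}\Big(z_0+\frac yh\Big),\qquad G_t=\frac{F_t'}{F_t}.
$$
The point $z_0+y/h$ is within $(1-|z_0|)/2$ of $z_0$, and $m\le2m(z_0)$ there. Therefore
$$
|G_t|\le2,\qquad|G_t(0)|\le1,\qquad G_{t_0}(0)=0,\qquad G_{t_1}(0)=1.
$$
The Schwarz lemma gives $|G_t(y)-G_t(0)|\le3|y|/N$.

By the intermediate value theorem, there are parameters $\theta_0,\dots,\theta_n$ with $\operatorname{Re}G_{\theta_j}(0)=j/n$. The $n+1$ functions $F_{\theta_j}$ satisfy a nontrivial relation $\sum c_jF_{\theta_j}=0$. Discard the indices with $c_j=0$. At least two indices remain.

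For real $y\in[0,N/(12n)]$, put $g_j(y)=\log|c_jF_{\theta_j}(y)|$. Then $|g_j'-j/n|\le1/(4n)$, so
$$
(g_j-g_i)'\ge\frac1{2n}\qquad\text{for }j>i.
$$
At each $y$, the modulus of the largest term of the relation is at most the sum of the moduli of the others. Hence $|g_j(y)-g_i(y)|\le\log n$ for some pair $i<j$. For a given pair, this holds on a set of length at most $4n\log n$. There are at most $n^2$ pairs. Thus $N/(12n)\le4n^3\log n$, and $N\le48n^5$.

For the last assertion, $\Phi_a$ is affine in $a$, and $\ell_a$ varies continuously in a linear space of dimension at most $r$. So $a\mapsto\chi_a$ is a continuous path in a space of dimension at most $2r$. Apply the first assertion to $\chi_a(\cdot-\zeta)$ on discs centered at $z\in\mathbb H$, and let their radius increase to $\operatorname{Re}z$. ∎

A bound on the overshoot gives a second value of $M$.

**Lemma 3.** *If $\kappa<\infty$ and $\Lambda\in J$, then $\kappa\ge\frac12e^{\Lambda+\zeta}$, and the functions (9) satisfy (P3) with $M=C\log\kappa$.*

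*Proof.* Start the plant $\delta^\Lambda$ from $w(0)=\Phi_\Lambda(\Lambda)=(\bar\varphi,1)e^{-\gamma\Lambda x}$. By finite speed of propagation, $w(x,t)=e^{\Lambda t}w(x,0)$ for $x+t<1$, whatever the control. At least half of $\|w(0)\|^2$ is carried by $[0,\frac12]$. Hence $\|w(\frac12)\|^2\ge\frac12e^\Lambda\|w(0)\|^2$, which proves the first assertion.

Let $\mathcal A_a$ be the complexified closed-loop generator. For $\operatorname{Re}s>-\zeta$, the decay estimate gives
$$
\|(s-\mathcal A_a)^{-1}\|\le\frac{\sqrt\kappa}{\operatorname{Re}s+\zeta}.
$$
The function $f=\Phi_a(s')-\frac{\chi_a(s')}{\chi_a(s)}\Phi_a(s)$ is smooth and satisfies both boundary conditions, and $(s-\mathcal A_a)f=(s-s')\Phi_a(s')$. It follows that
$$
\Big|\frac{\chi_a(s')}{\chi_a(s)}\Big|\le(1+\sqrt\kappa)\frac{\|\Phi_a(s')\|}{\|\Phi_a(s)\|}\qquad\text{if }|s'-s|\le\operatorname{Re}s+\zeta. \tag{10}
$$

Let $z=s+\zeta$ and $z'=s'+\zeta$ satisfy $|z'-z|\le\frac12\operatorname{Re}z$. Then (10) applies to $a$, and it applies to $a_0$ with $s$ and $s'$ exchanged. Multiply the two inequalities and use $\Phi_a=T_a\Phi_0$ together with (8). This gives
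$$
|E_b(z')/E_b(z)|\le\Gamma:=(1+\sqrt\kappa)^2(C\Lambda^2e^\Lambda)^2.
$$
The Borel–Carathéodory inequality, applied to $\log(E_b(\cdot)/E_b(z))$, yields $|E_b'(z)/E_b(z)|\le4\log\Gamma/\operatorname{Re}z$. By the first assertion, $\log\Gamma\le C\log\kappa$. ∎

## 4. Lower bounds on the network size

By (P2), some linear combinations of the functions $E_b(z)/(z-b)$ decay exponentially, although they have poles far inside $\mathbb H$. We show that this is incompatible with (P3) unless $r$ is large. The constants in Lemmas 4 and 5 are absolute.

### 4.1 Trunk size

Over distances comparable to $\operatorname{Re}z$, the function $E_b$ can vary by a factor exponential in $M$. The determinant below cancels this variation, so that only $\log M$ enters the bound.

**Lemma 4.** *If an $(r,M)$-family exists on $[A-\omega,A]$, where $0<\omega\le A/4$, then*
$$
A\le Cr\log\Big(\frac A\omega+\frac Mr\Big).
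$$

*Proof.* Replace $z$ by $Az$ and $b$ by $Ab$. The interval becomes $[1-\omega/A,1]$, the remainder in (P2) becomes $O(e^{-A\operatorname{Re}z})$, and (P3) is unchanged. Put
$$
n=2r,\qquad\eta=\frac n{8(n+M)},\qquad\tau=\min\Big\{\frac\omega A,\frac\eta{500}\Big\},\qquad z_0=1+\tau.
$$
For $j=1,\dots,n$, let
$$
x_j=\frac{n+j}{2n},\qquad b_j=z_0-\frac\tau{x_j}\in[1-\tau,1],\qquad E_j=E_{b_j},\qquad X_j(z)=\frac{E_j(z)}{z-b_j}.
$$
Since $2\eta\le\frac14$ and $8M\eta\le n$, property (P3) gives
$$
e^{-n}\le\Big|\frac{E_j(z+y)}{E_j(z)}\Big|\le e^n\qquad\text{for }\operatorname{Re}z\ge\tfrac12,\ |y|\le2\eta. \tag{11}
$$
Define
$$
\Delta(z)=\det\Big[\frac{X_j^{(m)}(z)}{m!\,E_j(z)}\Big]_{n\le m\le2n-1,\ 1\le j\le n},\qquad S=\sum_{m=n}^{2n-1}m.
$$

*Step 1: upper bound away from the poles.* Let $\operatorname{Re}z\ge\frac12$ and $|z-1|\ge\frac12$. The disc of radius $\eta$ about $z$ stays at distance at least $\frac14$ from every $b_j$. By (11) and Cauchy's estimate, the entries of row $m$ have modulus at most $4e^n\eta^{-m}$. Hence
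$$
|\Delta(z)|\le n!\,(4e^n)^n\eta^{-S}\le e^{Cn^2}\eta^{-S}. \tag{12}
$$

*Step 2: lower bound at $z_0$.* Write
$$
X_j(z)=E_j(b_j)\Big(\frac1{z-b_j}+h_j(z)\Big),\qquad h_j(z)=\frac{E_j(z)/E_j(b_j)-1}{z-b_j}.
$$
The function $h_j$ is holomorphic on $|z-b_j|\le2\eta$. By (11) and the maximum principle, $|h_j|\le e^n/\eta$ there. This disc contains the disc of radius $\eta$ about $z_0$. Cauchy's estimate therefore gives
$$
\frac{X_j^{(m)}(z_0)}{m!}=(-1)^m\frac{E_j(b_j)}{\tau^{m+1}}\big(x_j^{m+1}+\varepsilon_{mj}\big),\qquad
|\varepsilon_{mj}|\le e^n\Big(\frac\tau\eta\Big)^{m+1}\le\Big(\frac e{500}\Big)^n.
$$

Let $\mathsf V=[x_j^{m+1}]_{m,j}$. Row $j$ of $\mathsf V^{-1}$ lists the coefficients of the polynomial
$$
\Big(\frac x{x_j}\Big)^{n+1}\prod_{i\ne j}\frac{x-x_i}{x_j-x_i}.
$$
We have $\frac12\le x_i\le1$ and
$$
\prod_{i\ne j}|x_j-x_i|=\frac{(j-1)!\,(n-j)!}{(2n)^{n-1}}\ge\frac{(n-1)!}{(4n)^{n-1}}\ge(4e)^{1-n}.
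$$
So each row of $\mathsf V^{-1}$ has $\ell^1$ norm at most $2^{n+1}2^{n-1}(4e)^{n-1}\le(16e)^n$.

It follows that $|\det\mathsf V|\ge(16e)^{-n^2}$. It also follows that the entries of $\mathsf V^{-1}\varepsilon$ have modulus at most $(16e^2/500)^n\le4^{-n}\le1/(2n)$. The eigenvalues of $\mathsf V^{-1}\varepsilon$ then have modulus at most $\frac12$, so $|\det(\mathsf V+\varepsilon)|\ge2^{-n}(16e)^{-n^2}$. Finally, $|E_j(b_j)/E_j(z_0)|\ge e^{-n}$ by (11). Thus
$$
|\Delta(z_0)|\ge e^{-Cn^2}\tau^{-S-n}\ge e^{-Cn^2}\eta^{-S}. \tag{13}
$$

*Step 3: decay at infinity.* The $2r$ functions $Y_{b_j}$ satisfy at least $r$ independent linear relations. After an invertible constant linear change of $X_1,\dots,X_n$, we therefore have $r$ functions that are $O(e^{-A\operatorname{Re}z})$. By (P1), the others are bounded for large $\operatorname{Re}z$. Cauchy's estimate on unit discs gives the same behavior for their derivatives. Since $\prod_jE_j\to1$,
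$$
\Delta(z)=O(e^{-rA\operatorname{Re}z})\qquad\text{as }\operatorname{Re}z\to+\infty. \tag{14}
$$

*Step 4: maximum principle.* Only column $j$ is singular at $b_j$, so $\Delta$ has a pole of order at most $2n$ there. The function
$$
F(z)=\Delta(z)\,e^{rA(z-1/2)}\prod_{j=1}^n\Big(\frac{z-b_j}{z+b_j-1}\Big)^{2n}
$$
is thus holomorphic on $\operatorname{Re}z\ge\frac12$. By (12) and (14), it is bounded there. On the line $\operatorname{Re}z=\frac12$ we have $|F|=|\Delta|$. The maximum principle for bounded functions on a half-plane gives $|F(z_0)|\le e^{Cn^2}\eta^{-S}$.

At $z_0$, each fraction in the product is at least $\tau/2$. Comparing with (13), we obtain
$$
e^{rA/2}(\tau/2)^{2n^2}\le e^{Cn^2}.
$$
Hence $A\le Cr\log(2/\tau)$. The lemma follows because $1/\tau\le A/\omega+4000(1+M/n)$ and $A/\omega\ge4$. ∎

**Proof of Theorem 1(i).** The gains of the DeepONet lie in a space of dimension at most $q=2p+1$. Take $J=[3\Lambda/4,\Lambda]$. The bound on $\kappa$ follows from Lemma 3 and $\Lambda\ge4$. By Lemmas 1–3, the functions (9) form an $(r,M)$-family on $J+\zeta$ with
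$$
r=2p+2,\qquad M\le C\min\{p^5,\log\kappa\}.
$$
Lemma 4, with $A=\Lambda+\zeta$ and $\omega=\Lambda/4$, gives
$$
\Lambda+\zeta\le Cp\log\Big(4+\frac{4\zeta}\Lambda+C\min\Big\{p^4,\frac{\log\kappa}p\Big\}\Big).
$$
Since $\min\{p^4,y\}\le(1+\min\{p,y\})^4$ for $y\ge0$, this implies (5). ∎

### 4.2 Branch size and robustness margin

When $r$ is fixed, a single linear relation gives the sharp exponent.

**Lemma 5.** *If an $(r,M)$-family exists on $[A-\omega,A]$, where $0<\omega\le1$ and $A\ge3$, then*
$$
\omega^r\le(CA)^{r+M+1}e^{-A}.
$$

*Proof.* Let $b_j=A-j\omega/r$ and $E_j=E_{b_j}$ for $j=0,\dots,r$. By (P2), there are constants $c_j$, not all zero, such that
$$
G(z)=\sum_{j=0}^r\frac{c_jE_j(z)}{z-b_j}=O(e^{-\operatorname{Re}z}).
$$
Normalize them by $\max_j|c_jE_j(A)|=1$, and let $i$ be an index attaining the maximum.

For the metric $|dz|/\operatorname{Re}z$, the distance from $A$ to $z$ is
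$$
\log\frac{(|z+A|+|z-A|)^2}{4A\operatorname{Re}z}\le\log\frac{|z+A|^2}{A\operatorname{Re}z}.
$$
Integrating (P3) along a geodesic gives
$$
|c_jE_j(z)|\le A^{-M}|z+A|^{2M}\qquad\text{for }\operatorname{Re}z\ge1. \tag{15}
$$
Integrating it along the real axis gives $|c_iE_i(b_i)|\ge(b_i/A)^M\ge2^{-M}$.

Consider
$$
F(z)=G(z)\,e^{z-1}(z+A)^{-2M}\prod_{j=0}^r\frac{z-b_j}{z+b_j-2}.
$$
This function is holomorphic on $\operatorname{Re}z\ge1$. It is bounded on vertical strips by (15), and for large $\operatorname{Re}z$ by the decay of $G$. On the line $\operatorname{Re}z=1$ we have $|z-b_j|\ge1$, so $|F|\le(r+1)A^{-M}$. By the maximum principle, the same bound holds at $b_i$.

On the other hand,
$$
\prod_{j\ne i}|b_i-b_j|=i!\,(r-i)!\Big(\frac\omega r\Big)^r\ge\Big(\frac\omega{2e}\Big)^r,
$$
and therefore
$$
|F(b_i)|\ge2^{-M}e^{A-2}(2A)^{-2M-r-1}\Big(\frac\omega{2e}\Big)^r.
$$
Comparing the two bounds proves the lemma. ∎

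**Proof of Theorem 2(i).** By Lemmas 1 and 2 with $\zeta=0$, there is an $(r,M)$-family on $J$ with $r=q+1$ and $M=96(2r)^5$. Apply Lemma 5 with $\omega=|J|$ and $A=\max J\in[\Lambda-1,\Lambda]$. ∎

**Proof of Theorem 3(i).** We use the standard count of affine pieces [25]. Restrict the branch net to the test segment. On an interval where the inputs of a layer are affine in $a$, each neuron of that layer creates at most one breakpoint. The gain map thus has at most $\prod_i(n_i+1)$ affine pieces.

On each piece, the gains lie on a line in $\mathcal G$. By Theorem 2(i) with $q=1$, each piece meets $[\Lambda-1,\Lambda]$ in an interval of length at most $\Lambda^{-B(1)}{}^{\,}\!\cdot\Lambda^{2B(1)}e^{-\Lambda/2}=\Lambda^{B(1)}e^{-\Lambda/2}$. The pieces cover this unit interval, which gives the claim. ∎

**Proof of Theorem 3(iii).** Apply the hypothesis to the constant processes $\delta(t)\equiv\delta^a$ with $0\le\Lambda-a\le\min\{1,\Lambda\phi^\star/\bar\sigma\}$. Theorem 2(i) with $q=0$ gives
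$$
\min\{1,\Lambda\phi^\star/\bar\sigma\}\le\Lambda^{B(0)}e^{-\Lambda}.
$$
The right side is less than $1$ once $\Lambda$ exceeds an absolute constant, and $\bar\sigma/\Lambda\le C$. ∎

## 5. Lyapunov analysis and matching constructions

### 5.1 Polynomial approximation of the kernels

Fix $\delta_0\in\mathcal U$. We use the backstepping variable of [3, 4],
$$
\beta(x)=v(x)-\int_0^x\big(P(x,\xi)u(\xi)+Q(x,\xi)v(\xi)\big)\,d\xi,
$$
whose kernels solve
$$
\begin{aligned}
&\mu_0P_x-\lambda_0P_\xi=\sigma_0^-Q, &\qquad& (\lambda_0+\mu_0)P(x,x)=-\sigma_0^-,\\
&\mu_0(Q_x+Q_\xi)=\sigma_0^+P, && \mu_0Q(x,0)=\lambda_0\varphi_0P(x,0).
\end{aligned}\tag{16}
$$
We solve (16) by power series, as in [26], and keep track of the dependence on $\Lambda$.

**Lemma 6.** *System (16) has a solution $P=\sum_nP_n$, $Q=\sum_nQ_n$ with $C^1(\mathcal T)$ norm at most $e^{C\Lambda}$. Here $P_n$ and $Q_n$ are homogeneous polynomials of degree $n$ whose coefficients are continuous in $\delta_0$. Truncation to $n<p$ produces a uniform error of at most $e^{2C_1\Lambda}(eC_1\Lambda/p)^p$.*

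*Proof.* Put $P_0=-\sigma_0^-/(\lambda_0+\mu_0)$ and $Q_0=\lambda_0\varphi_0P_0/\mu_0$, and define
$$
\begin{aligned}
P_{n+1}(x,\xi)&=\sigma_0^-\int_0^{(x-\xi)/(\lambda_0+\mu_0)}Q_n(x-\mu_0y,\xi+\lambda_0y)\,dy,\\
Q_{n+1}(x,\xi)&=\frac{\lambda_0\varphi_0}{\mu_0}P_{n+1}(x-\xi,0)+\frac{\sigma_0^+}{\mu_0}\int_0^\xi P_n(x-y,\xi-y)\,dy.
\end{aligned}
$$
Homogeneity and continuity in $\delta_0$ follow by induction. So does the bound
$$
|P_n|,\ |Q_n|\le(C_1\Lambda)^{n+1}\frac{x^n}{n!}\quad\text{on }\mathcal T,\qquad\text{where }C_1\Lambda=\frac{\bar\sigma}{\underline\mu}\Big(1+\frac{\bar\lambda\bar\varphi}{\underline\mu}\Big).
$$
Write $P_n=x^n\pi_n(\xi/x)$. Markov's inequality on $[0,1]$ states that $\|\pi_n'\|_\infty\le2n^2\|\pi_n\|_\infty$. It bounds both first derivatives of $P_n$ by $3n^2(C_1\Lambda)^{n+1}/n!$, and likewise for $Q_n$.

The series therefore converge in $C^1(\mathcal T)$ with the stated bound. Their sums satisfy (16) integrated along characteristics, hence (16) itself. The truncation error is at most $C_1\Lambda e^{C_1\Lambda}(C_1\Lambda)^p/p!$, which implies the last assertion. ∎

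### 5.2 Mean-square exponential stability

To keep all constants singly exponential in $\Lambda_\varsigma$, we combine a weighted norm of $\beta$ with the classical sidewise energy estimate.

**Lemma 7.** *There is a constant $C_3$ with the following property. For each $\delta_0\in\mathcal U$ and $\varsigma>0$, there is a quadratic form $V$ satisfying*
$$
e^{-C\Lambda_\varsigma}\|w\|^2\le V(w)\le e^{C\Lambda_\varsigma}\|w\|^2 \tag{17}
$$
*such that $V(w(t))\le e^{-\varsigma t}V(w(0))$ along (1), (3), whenever $\delta\in\mathcal U$ is constant, $k^0=-\varrho_0$, and*
$$
\epsilon:=|\delta-\delta_0|+\|k^u-P(1,\cdot)\|+\|k^v-Q(1,\cdot)\|\le e^{-C_3\Lambda_\varsigma}. \tag{18}
$$

*Proof.* By density, it suffices to consider initial states in the domain of the generator. Put
$$
\nu=\frac{1+\varsigma+2\bar\sigma}{\min\{\underline\lambda,\underline\mu\}},\qquad
V_1=\int_0^1e^{-\nu x}(u^2-v^2)\,dx,\qquad V_2=\int_0^1e^{\nu x}\beta^2\,dx,
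$$
and
$$
V=V_1+\frac{1+\bar\lambda\bar\varphi^2+\bar\mu}{\underline\mu}\,V_2,\qquad\mathcal N=\|w\|^2+u(1)^2+v(0)^2.
$$
We have $\nu\le C\Lambda_\varsigma$ and $\|\beta\|\le e^{C\Lambda}\|w\|$. This gives the upper bound in (17).

*Decay.* Let $0\le\varsigma'\le\varsigma$. Integration by parts gives
$$
\dot V_1=-\big[e^{-\nu x}(\lambda u^2+\mu v^2)\big]_0^1-\int_0^1e^{-\nu x}\big(\nu\lambda u^2+\nu\mu v^2-2(\sigma^+-\sigma^-)uv\big)\,dx.
$$
By the choice of $\nu$,
$$
\dot V_1+\varsigma'V_1\le-e^{-\nu}\big(\|w\|^2+\underline\lambda\,u(1)^2\big)+(\bar\lambda\bar\varphi^2+\bar\mu)\,v(0)^2. \tag{19}
$$

Differentiating $\beta$ and integrating by parts gives $\beta_t-\mu\beta_x=f$, where
$$
\begin{aligned}
f={}&\big[\sigma^-+(\lambda+\mu)P(x,x)\big]u(x)+\big[\mu Q(x,0)-\lambda\varphi P(x,0)\big]v(0)\\
&+\int_0^x\Big(\big[\mu P_x-\lambda P_\xi-\sigma^-Q\big]u+\big[\mu Q_x+\mu Q_\xi-\sigma^+P\big]v\Big)d\xi.
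\end{aligned}
$$
By (16), each bracket vanishes when $\delta=\delta_0$. Lemma 6 therefore gives $\|f\|\le\epsilon e^{C\Lambda}\mathcal N^{1/2}$. The boundary values satisfy $\beta(0)=v(0)$ and $|\beta(1)|\le\epsilon\mathcal N^{1/2}$. Since $\nu\mu\ge\varsigma$ and $\epsilon\le1$,
$$
\dot V_2+\varsigma'V_2\le\mu e^\nu\beta(1)^2-\mu v(0)^2+2e^\nu\|\beta\|\|f\|\le-\underline\mu\,v(0)^2+\epsilon e^{C\Lambda_\varsigma}\mathcal N.
$$
Combining this with (19), and taking $C_3$ large, we obtain
$$
\dot V+\varsigma'V\le-e^{-C_2\Lambda_\varsigma}\mathcal N. \tag{20}
$$
The choice $\varsigma'=\varsigma$ proves the decay estimate.

*Coercivity.* The form $V$ depends only on $\delta_0$ and $\varsigma$. To bound it from below, run the nominal plant with the exact gains from a given state $w(0)$.

This solution tends to zero. Indeed, $f=0$ and $\beta(1)=0$, so $\beta=0$ for $t\ge1/\mu_0$. From then on, $v(0)=0$ and $v=\int_0^x(Pu+Qv)\,d\xi$. A Volterra operator with a bounded kernel has norm $O(1/\nu')$ on $L^2(e^{-\nu'x}dx)$. Thus, for some large $\nu'\ge\nu$,
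$$
\int_0^1e^{-\nu'x}v^2\,dx\le\frac12\int_0^1e^{-\nu'x}u^2\,dx.
$$
With $\nu'$ in place of $\nu$, the form $V_1$ is then equivalent to $\|w\|^2$ along the solution, and it decays exponentially by (19).

Now integrate (20) with $\varsigma'=0$ to get $V(w(0))\ge e^{-C_2\Lambda_\varsigma}\int_0^\infty\mathcal N\,dt$. The energy identity gives
$$
-\frac d{dt}\|w\|^2\le\lambda_0u(1)^2+\mu_0v(0)^2+2\bar\sigma\|w\|^2\le C\Lambda\mathcal N,
$$
so $\|w(0)\|^2\le C\Lambda\int_0^\infty\mathcal N\,dt$. These two inequalities prove the lower bound in (17) on a dense set, hence everywhere. ∎

**Proof of Theorem 1(ii).** Take $k^0=-\varrho_0$, $k^u=\sum_{n<p}P_n(1,\cdot)$ and $k^v=\sum_{n<p}Q_n(1,\cdot)$. This is a DeepONet with trunk functions $1,\xi,\dots,\xi^{p-1}$.

Let $y=\Lambda_\varsigma/\Lambda$ and $p=\lceil C_4\Lambda_\varsigma/\log(1+y)\rceil$, with $C_4\ge eC_1$. Then $p\le Cp_*(\Lambda,\varsigma)$. Since $\log(1+y)\le y/\sqrt{1+y}$, we have $p/(eC_1\Lambda)\ge\sqrt{1+y}$. By Lemma 6, the truncation error is at most
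$$
\exp\big(2C_1\Lambda-\tfrac12C_4\Lambda_\varsigma\big).
$$
If $C_4$ and the constant in the theorem are large enough, (18) holds for every mode, including after the allowed perturbation of the gains.

The form $V$ of Lemma 7 is the same for all modes, and the state is continuous at jump times. Hence $V(w(t))\le e^{-\varsigma t}V(w(0))$ along almost every path. Apply (17) and take expectations. ∎

The tolerance on the gains is positive. By universal approximation, the polynomial trunk and the continuous branch coefficients can therefore be replaced by neural networks without changing $p$.

**Proof of Corollary 1.** The upper bounds follow from Theorem 1(ii), applied with decay rate $1$ if $\varsigma=0$. For the lower bounds we may assume $p\le\Lambda_\varsigma$.

In case (a), the logarithm in (5) is then at most $C\log\Lambda$. In case (c), it is at most $C\log\varsigma\le2C\log(2+\varsigma/\Lambda)$.

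In case (b), put $y=\Lambda_\varsigma/p$. Then (5) gives
$$
y\le C\log(2+\varsigma/\Lambda)+C\log(1+Ky).
$$
The last term is at most $y/2$ plus a constant depending on $K$. Hence $y$ is bounded by a constant, depending on $K$, times $\log(2+\varsigma/\Lambda)$. ∎

### 5.3 Sharpness on the test segment

For the plant $\delta^a$, the second formula in (7) is the backstepping transformation, as one checks from (16). The exact gains are
$$
k^0=0,\qquad(k^u,k^v)=\mathbf k_a,\qquad\mathbf k_a(\xi)=-ae^{a(1-\xi)}\big(\gamma/\bar\varphi,\ 1\big).
$$

**Lemma 8.** *If $k^0=0$ and $\|(k^u,k^v)-\mathbf k_a\|\le c/\Lambda$, then the law (3) exponentially stabilizes $\delta^a$.*

*Proof.* Let $\epsilon$ be the norm of the gain error, and put $y(t)=\beta(1,t)$. Then $|y(t)|\le\epsilon\|w(t)\|$, so $y$ is locally bounded. Both $\beta$ and $u$ satisfy pure transport equations. For $t\ge1+\gamma$,
$$
\beta(x,t)=y(t-1+x),\qquad u(x,t)=\bar\varphi\,y(t-1-\gamma x).
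$$
By (8),
$$
\|w(t)\|\le C\Lambda\sup_{[t-1-\gamma,\,t]}|y|.
$$
If $C\Lambda\epsilon\le\frac12$, then $|y(t)|\le\frac12\sup_{[t-1-\gamma,t]}|y|$. Hence $y$ decays exponentially, and so does $w$. ∎

**Proof of Theorem 2(ii).** On $[0,\Lambda]$ we have $\|\partial_a^m\mathbf k_a\|\le C(\Lambda+m)e^\Lambda$. The Taylor polynomial of degree $q$ of $a\mapsto\mathbf k_a$ at a point of $J$ takes values in an affine space of dimension at most $q$. Its error on $J$ is at most $C\Lambda e^\Lambda|J|^{q+1}$. For $c$ small, this is within the tolerance of Lemma 8. ∎

**Proof of Theorem 3(ii).** Interpolate $a\mapsto\mathbf k_a$ linearly between the nodes $a_i=i\Lambda/N$. The error is at most $C\Lambda e^\Lambda(\Lambda/N)^2$. Lemma 8 therefore applies for some $N\le C\Lambda^2e^{\Lambda/2}$.

The interpolant is a DeepONet with trunk functions $e^{a_i(1-\xi)}$. Its branch coefficients are affine combinations of the $N$ neurons $\max\{a-a_i,0\}$, $0\le i<N$, where $a=\Lambda\sigma_0^-/\bar\sigma$. ∎

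## 6. Conclusions

Closed-loop stability alone forces a DeepONet that generates static gains for the box $\mathcal U$ to grow with the in-domain coupling. Its trunk needs at least $c\Lambda/\log\Lambda$ functions. With overshoot of the optimal exponential order, the minimal trunk size is of order $(\Lambda+\varsigma)/\log(2+\varsigma/\Lambda)$. Truncated backstepping attains this order, so no other training target improves it by more than a constant factor. A ReLU branch net of fixed depth needs exponentially many neurons, and no static law (3) has more than an exponentially small robustness margin at the plant $\delta^\Lambda$.

Whether unrestricted overshoot can save the factor $\log\Lambda$ remains open. By Lemma 4, it cannot if the bound $96n^5$ in Lemma 2 can be replaced by a bound linear in $n$.

## References

[1] Y. Zhang, J. Auriol, H. Yu. Operator learning for robust stabilization of linear Markov-jumping hyperbolic PDEs. arXiv:2412.09019.

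[2] G. Bastin, J.-M. Coron. *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*. Birkhäuser, 2016.

[3] R. Vazquez, M. Krstic, J.-M. Coron. Backstepping boundary stabilization and state estimation of a 2×2 linear hyperbolic system. *IEEE CDC*, 2011.

[4] F. Di Meglio, R. Vazquez, M. Krstic. Stabilization of a system of n+1 coupled first-order hyperbolic linear PDEs with a single boundary input. *IEEE Trans. Automat. Control* 58, 2013.

[5] L. Lu, P. Jin, G. Pang, Z. Zhang, G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nat. Mach. Intell.* 3, 2021.

[6] L. Bhan, Y. Shi, M. Krstic. Neural operators for bypassing gain and control computations in PDE backstepping. *IEEE Trans. Automat. Control* 69, 2024.

[7] S. Wang, M. Diagne, M. Krstic. Backstepping neural operators for 2×2 hyperbolic PDEs. arXiv:2312.16762.

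[8] J. Auriol, M. Pereira, B. Kulcsár. Mean-square exponential stabilization of coupled hyperbolic systems with random parameters. *IFAC World Congress*, 2023.

[9] K. Lyu, U. Biccari, J. Wang. Robust stabilization of hyperbolic PDE-ODE systems via neural operator-approximated gain kernels. arXiv:2508.03242.

[10] Y. Zhang, Y. Cao, H. Yu, L. Liu. Robust stabilization of linear Markov-jumping hyperbolic PDEs with boundary input delay. arXiv:2607.02081.

[11] Y. Zhang, J. Auriol, N. Espitia, H. Yu. Event-triggered gain scheduling of 2×2 linear hyperbolic PDEs via neural operators. arXiv:2606.31052.

[12] S. Lanthaler, S. Mishra, G. E. Karniadakis. Error estimates for DeepONets: a deep learning framework in infinite dimensions. *Trans. Math. Appl.* 6, 2022.

[13] S. Lanthaler, A. M. Stuart. The parametric complexity of operator learning. *IMA J. Numer. Anal.*, doi:10.1093/imanum/draf028.

[14] R. Liu, J. Shen. Uniform approximation for operator learning on compact sets. arXiv:2610.11709.

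[15] P. P. Khargonekar, A. Tannenbaum. Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. *IEEE Trans. Automat. Control* 30, 1985.

[16] K. J. Åström. Limitations on control system performance. *Eur. J. Control* 6, 2000.

[17] V. Blondel. *Simultaneous Stabilization of Linear Systems*. Springer, 1994.

[18] A. Eremenko. Simultaneous stabilization, avoidance and Goldberg's constants. arXiv:1208.0778.

[19] J. A. Preiss, G. S. Sukhatme. Suboptimal coverings for continuous spaces of control tasks. *L4DC*, 2021.

[20] H. Cartan. Sur les systèmes de fonctions holomorphes à variétés linéaires lacunaires et leurs applications. *Ann. Sci. École Norm. Sup.* 45, 1928.

[21] W. Cherry, A. Eremenko. Landau's theorem for holomorphic curves in projective space and the Kobayashi metric on hyperplane complements. arXiv:math/0607743.

[22] A. Eremenko, Z. Xu, T. Zhang. The modified Cartan conjecture. arXiv:2609.23674.

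[23] L. Zalcman. A heuristic principle in complex function theory. *Amer. Math. Monthly* 82, 1975.

[24] K. M. Dyakonov. Local ABC theorems for analytic functions. arXiv:1004.3591.

[25] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[26] R. Vazquez, G. Chen, J. Qiao, M. Krstic. The power series method to compute backstepping kernel gains: theory and practice. *IEEE CDC*, 2023.

[27] M. Tucsnak, G. Weiss. *Observation and Control for Operator Semigroups*. Birkhäuser, 2009.
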